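# Almost All Stable Minima of Wide ReLU Networks Are Shattered: Conditioning on Flatness Can Destroy Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for stable (flat) minima of two-layer ReLU networks show that *some* stable solution generalizes poorly. We determine what a *typical* one looks like. We draw a network of width $K$ from its Gaussian initialization and condition on two events: it fits the data, and it is stable at step size $\eta$. For inputs in convex position, which includes exponentially large samples from a high-dimensional ball, the result is completely shattered. Under Kaiming scaling, of order $K^{2/3}$ neurons are active on the data, almost all of them fire on exactly one example, and their input weights keep their initial size. The predictor is nearly constant on the convex hull of the data, apart from spikes at the examples, and it grows like $K^{1/3}$ outside. These statements already hold at polynomial width. Stability itself causes the failure. For a noiseless linear target and polynomially many samples, a random interpolant generalizes and a perfect stable minimum exists, yet the test error of a random stable interpolant diverges with the width, for every fixed $\eta\in(0,2)$.

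## 1 Introduction

A minimum is linearly stable for gradient descent (GD) with step size $\eta$ when the top eigenvalue of its Hessian is at most $2/\eta$. Liang, Qiao, Wang and Parhi (2025) showed that, for two-layer ReLU networks, this constraint yields generalization only at rates that deteriorate with the input dimension. They traced the difficulty to *neural shattering*: neurons keep the curvature low by firing on very few examples, while their weights stay large.

Their theorems concern the worst stable solution, and their evidence that shattering prevails is experimental. The stable set also contains excellent solutions. For the linear target of their experiments, two neurons suffice. Shattered solutions might therefore be a thin part of the stable set that GD happens to visit. The literature on random interpolants points in this direction, since it often finds that most of the parameter volume generalizes. This leads to the following question.

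> *Is neural shattering the exception or the rule among stable solutions?*

We show that it is the rule, when solutions are weighted by the distribution used to initialize the network.

### 1.1 Contributions

1. **Shattering is typical** (Theorem 3.1). In a random stable interpolant, all but a vanishing fraction of the active neurons fire on a single example. We find their number and the size of their weights, for arbitrary nonconstant labels and all output scalings from isotropic to Kaiming. The solution also lies at the edge of stability.

2. **The typical predictor has an explicit shape** (Theorem 3.2). It is nearly constant between the examples. Under Kaiming scaling, it follows a deterministic profile of height $K^{1/3}$ outside their convex hull.

3. **Flatness can hurt** (Theorem 3.3). With the same data and prior, a random interpolant learns a linear function and a random *stable* interpolant does not.

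The proofs rest on two ideas.

**A tilt that makes neurons independent.** Stability couples all neurons through a spectral constraint, and it is a very rare event. We construct a product measure under which the fit and the curvature constraint hold on average, and show that it dominates the conditioned law up to a controlled factor.

**Sharing a neuron costs curvature.** The tangent kernel has nonnegative entries, and the tilt tests it against a positive vector. As a result, a neuron that fires on two examples is strictly penalized, whatever their labels are. This rules out the neurons that would represent common structure in the data.

### 1.2 Related Work

**Stable minima and shattering.** The function-space study of stability goes back to Mulayoff et al. (2021), Nacson et al. (2023) and Qiao et al. (2024). Besides Liang et al. (2025), the closest results are two constructions with one neuron per example. Wen, Li and Ma (2023) show that, on inputs in convex position, such a network minimizes the Hessian trace among interpolants. They also give an example in which a generalizing network ties with it. Liang, Cloninger, Parhi and Wang (2026) construct one on the sphere with top eigenvalue $1+O(1/n)$. Neither result says how much of the stable set these networks occupy. Sparsity produced by large-step *dynamics* is studied by Ahn et al. (2023) and Andriushchenko et al. (2023). Our mechanism involves no dynamics.

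**Random interpolants.** Valle-Pérez et al. (2019) and Chiang et al. (2023) argue that parameter volume can explain generalization. Buzaglo et al. (2024) and Madhow and Wang (2026) prove guarantees of this kind when a small network explains the data. Alexander et al. (2025) show that width can defeat random search in matrix factorization. To our knowledge, the law obtained by conditioning on stability as well has not been analyzed.

**Wide Bayesian networks.** Without the stability constraint, wide posteriors approach Gaussian process posteriors (Neal, 1996; Hron et al., 2020). The positive half of Theorem 3.3 is a variant of this fact. Our change of measure follows the classical approach to Gibbs conditioning (Csiszár, 1984). Here the tilt degenerates as $K$ grows, and only $o(K)$ neurons carry the constraints.

## 2 Preliminaries, Notation, and Problem Setup

**Networks and stability.** Write $\tilde x=(x,-1)$, $\omega_k=(w_k,b_k)$, $\phi(z)=\max\{z,0\}$, and
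$$f_\theta(x)=\sum_{k=1}^K v_k\,\phi(\omega_k^\top\tilde x)+\beta,\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$
Following Liang et al. (2025), $\Theta_{\rm flat}$ is the set of $\theta$ at which $\mathcal L$ is twice differentiable and $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le 2/\eta$. The interpolants are
$$\Theta_{\rm fit}=\{\theta:\max_i|f_\theta(x_i)-y_i|\le\delta\},$$
where the tolerance is any number with $e^{-K^{1/4}}\le\delta\le 1/K$.

**Random solutions.** Under the prior $P$ all parameters are independent, with
$$\omega_k\sim\mathcal N(0,\sigma^2I_{d+1}),\qquad v_k\sim\mathcal N(0,1/\kappa),\qquad \beta\sim\mathcal N(0,1),\qquad 1\le\kappa\le K.$$
*Kaiming scaling* is $\sigma^2=2/d$ and $\kappa=K/2$, with hidden biases drawn like hidden weights. The isotropic prior is $\sigma=\kappa=1$. We study
$$\Pi=P(\,\cdot\mid\Theta_{\rm fit}\cap\Theta_{\rm flat}).$$

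**Types of neurons.** Let $S(\omega)=\{i:\omega^\top\tilde x_i>0\}$. A neuron is *dead* if $S=\emptyset$ and *live* otherwise. A live neuron is *private to $i$* if $S=\{i\}$, and *shared* if $|S|\ge2$.

**Assumption 2.1.** The inputs are distinct points of the closed unit ball $\mathbb B^d$, and each is a vertex of their convex hull $\mathcal X$. The labels are not all equal, and $2/\eta\ge1+3D/n$, where $D=\max_i|y_i|$.

The geometric condition holds for all distinct unit-norm inputs. It also holds with high probability for up to $e^{d/500}$ uniform samples from $\mathbb B^d$ (Lemma E.1). The condition on $\eta$ is nearly necessary, because the output bias alone forces $\lambda_{\max}\ge1$.

**Constants.** Let $p_0$ be the prior probability that a neuron is dead. For $i\ge1$, let $\zeta$ be a centered Gaussian vector on $\tilde x_i^\perp$ with covariance $\sigma^2 I$. Let $p_i$ be the probability of the cone $\{\zeta^\top\tilde x_j<0\text{ for all }j\ne i\}$, and let $\mu_i$ be the law of $\zeta$ conditioned on this cone. Assumption 2.1 gives $p_i>0$. Fix a number $H$ that is at least as large as each of
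$$n,\quad d,\quad \frac1\eta,\quad \sigma,\quad \frac1\sigma,\quad \frac1{\max_iy_i-\min_iy_i},\quad \frac1{\min_{i\ne j}\|x_i-x_j\|},\quad \frac1{p_0},\dots,\frac1{p_n}.$$
Throughout, $C$ and $1/c$ denote powers of $H$ with absolute exponents, which may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such factors. For $d\le n\le e^{d/500}$ uniform inputs, the geometric quantities in this list are $n^{O(1)}$ with high probability (Lemma E.1).

## 3 Main Results

The number of live neurons is governed by
$$M=\min\{K^{2/3},\,K^{1/2}\kappa^{1/4}\}.$$
For large $K$, this is $K^{2/3}$ under Kaiming scaling and $K^{1/2}$ under the isotropic prior.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $K\ge C$. With $\Pi$-probability at least $1-e^{-\sqrt M}$:*

1. *The number of private neurons is $\asymp M$, and the number of shared neurons is $\lesssim\sqrt M$.*
2. *For all $x\in\mathcal X$, $\ \sum_{k\text{ shared}}|v_k|\,\phi(\omega_k^\top\tilde x)\lesssim M^{-1/2}$.*
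3. *Over the live neurons, the average of $\|\omega_k\|^2$ is within $CM^{-1/4}$ of $\sigma^2d$, and the average of $v_k^2$ is $\asymp1/M$.*
4. *$\lambda_{\max}(\nabla^2\mathcal L(\theta))\ge2/\eta-CM^{-1/2}$.*

The proof is in Appendix C. The prior mean of $\|\omega_k\|^2$ is $\sigma^2(d+1)$, so stability costs the input weights of a live neuron just one degree of freedom. Under Kaiming scaling, the output weights of live neurons have root mean square of order $K^{-1/3}$, far above their initial size $K^{-1/2}$. Both reported signatures of neural shattering, rare activation and large weights, therefore arise from conditioning alone.

### 3.1 Typical Stable Solutions Are Constant Between the Data and Diverge Outside

Define $\psi_i(x)=\mathbb E_{\zeta\sim\mu_i}\,\phi(\zeta^\top\tilde x)$. This is the average of the neurons whose activation boundary touches $\mathcal X$ at $x_i$. It vanishes on $\mathcal X$.

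**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $K\ge C$. Each of the following holds with $\Pi$-probability at least $1-e^{-\sqrt M}$.*

1. *Fix $r\in(0,1]$. Every $x\in\mathcal X$ at distance at least $r$ from all inputs satisfies $|f_\theta(x)-\beta|\le C/(r\sqrt M)$.*
2. *Suppose also that $\kappa\ge K/H$ and $\max_i\|x_i\|\le1-1/H$. For deterministic coefficients with $\max_i|\gamma_i|\asymp K^{1/3}$,*
$$\sup_{x\in\mathbb B^d}\Big|f_\theta(x)-\sum_{i=1}^n\gamma_i\psi_i(x)\Big|\lesssim K^{1/6}.$$
*Moreover, $\|f_\theta\|_{L^\infty(\mathbb B^d)}\asymp K^{1/3}$, and $|f_\theta|\gtrsim K^{1/3}$ on a subset of $\mathbb B^d$ of relative volume at least $c^d$.*

The proof, which identifies the $\gamma_i$, is in Appendix D. The generalization bound of Liang et al. (2025) contains the factor $\|f_\theta\|_{L^\infty}^2$. Part 2 shows that this factor typically diverges with the width.

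### 3.2 Conditioning on Stability Destroys Generalization

Let the $x_i$ be independent and uniform on $\mathbb B^d$. Let $y_i=f_0(x_i)$, where $f_0(x)=u_0^\top x$ and $\|u_0\|=1$. Write
$$\mathcal R(\theta)=\|f_\theta-f_0\|^2_{L^2}\big/\|f_0\|^2_{L^2}$$
for the relative test error under the uniform distribution.

**Theorem 3.3.** *Use Kaiming scaling, and fix $\eta\in(0,2)$ and $\varepsilon\in(0,1)$. There are $\ell=\ell(\varepsilon)$ and $d_0=d_0(\varepsilon,\eta)$ such that, if $d\ge d_0$ and $d^\ell\le n\le e^{d/500}$, the following hold with probability at least $1-\varepsilon$ over the inputs.*

1. *For every $K\ge2$, some global minimum in $\Theta_{\rm flat}$ has $\mathcal R=0$.*
2. *Random interpolants generalize:*
$$\limsup_{K\to\infty}P(\mathcal R>\varepsilon\mid\Theta_{\rm fit})\le\varepsilon .$$
3. *Random stable interpolants do not. For an absolute constant $a$ and all $K\ge n^a$,*
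$$P\big(\mathcal R\ge n^{-ad}K^{2/3}\ \big|\ \Theta_{\rm fit}\cap\Theta_{\rm flat}\big)\ge1-e^{-K^{1/3}}.$$

The proof is in Appendix E. In the wide limit, polynomially many samples suffice for a random interpolant, and exponentially many do not suffice for a random stable one. The target is linear and the labels are noiseless.

## 4 Discussion and Conclusion

Stability is usually viewed as a filter that removes bad solutions. For wide networks at the standard initialization scale, it removes almost all of the good ones, and the surviving probability mass lies on shattered networks. An algorithm that finds a good stable solution in this regime must therefore favor a very small part of the stable set.

The results have several limits. We do not claim that GD samples from $\Pi$. Convex position is essential to complete shattering, since only vertices can have private neurons. Initializations with $\sigma^2$ of order $1/K$ are not covered. Finally, the constants are polynomial in every statement except the volume $c^d$ and the resulting lower bound on the test error. That bound concerns the unclipped squared error and says nothing about the sign of the predictor.

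## A Overview of the Proofs

The scale $M$ can be guessed as follows. If $M$ neurons share a bounded curvature budget, each has activation and output weight of order $M^{-1/2}$. A private neuron meets these requirements with prior probability of order $M^{-1/2}\min\{1,\sqrt{\kappa/M}\}$. Equating $K$ times this probability with $M$ gives
$$M^3\max\{\kappa,M\}=K^2\kappa. \tag{1}$$
Our $M$ satisfies (1) exactly, and $\sqrt K\le M\le K^{2/3}$. A shared neuron must keep two activations small, which suggests that there are at most about $\sqrt M$ of them.

This count ignores the possibility that a few large shared neurons fit the labels. Appendix B handles all possibilities at once by proving $\Pi\le e^{C\sqrt M}\nu$ for an explicit product measure $\nu$. Theorems 3.1 and 3.2 then follow from Chernoff bounds under $\nu$.

In Appendices B–D, Assumption 2.1 holds and $K$ exceeds a sufficiently large power of $H$.

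## B Comparison with Independent Neurons

### B.1 The Tilt

Put $\Lambda=2n/\eta$, $Q_{ij}=\tilde x_i^\top\tilde x_j\in[0,2]$ and $q_i=Q_{ii}\in[1,2]$. Let $Q_S$ be $Q$ with the entries outside $S\times S$ set to zero, and let $a(\omega)=(\phi(\omega^\top\tilde x_i))_{i\le n}$. The Gram matrix of the gradients $\nabla_\theta f_\theta(x_i)$ is
$$T=\mathbf 1\mathbf 1^\top+\sum_k\big[a(\omega_k)a(\omega_k)^\top+v_k^2Q_{S(\omega_k)}\big].$$
Almost surely, no preactivation vanishes. Then $\nabla_\theta^2f_\theta(x_i)$ is block diagonal, and its nonzero blocks are $\begin{pmatrix}0&\tilde x_i\\ \tilde x_i^\top&0\end{pmatrix}$, of norm at most $\sqrt2$. Hence
$$\big|n\lambda_{\max}(\nabla^2\mathcal L)-\lambda_{\max}(T)\big|\le2n\delta\qquad\text{on }\Theta_{\rm fit}. \tag{2}$$

For $\xi\in(0,\infty)^n$ and $\alpha\in\mathbb R^n$ with $\mathbf 1^\top\alpha=0$, define $\Xi=\|\xi\|^2$ and
$$U(v,\omega)=(\xi^\top a)^2+v^2\,\xi^\top Q_S\xi-2v\,\alpha^\top a,\qquad U_*=\Lambda\Xi-(\mathbf 1^\top\xi)^2-2\alpha^\top y,$$
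where $a=a(\omega)$ and $S=S(\omega)$. The function $U$ vanishes on dead neurons, and
$$\sum_kU(v_k,\omega_k)-U_*=-\xi^\top(\Lambda I-T)\xi-2\sum_i\alpha_i\big(f_\theta(x_i)-y_i\big). \tag{3}$$
For a neuron private to $i$ with activation $t$, the expression $\kappa v^2+U$ is the quadratic form in $(t,v)$ with matrix
$$\Gamma_i=\begin{pmatrix}\xi_i^2&-\alpha_i\\-\alpha_i&r_i\end{pmatrix},\qquad r_i=\kappa+q_i\xi_i^2 .$$
When $\Delta_i=\det\Gamma_i>0$, set
$$B_i=\frac{K\sqrt\kappa\,p_i}{2\sigma p_0\sqrt{q_i}}\asymp K\sqrt\kappa,\qquad N_i=\frac{B_i}{\sqrt{\Delta_i}},\qquad \begin{pmatrix}A_i&z_i\\z_i&V_i\end{pmatrix}=N_i\Gamma_i^{-1}=\frac{N_i^3}{B_i^2}\begin{pmatrix}r_i&\alpha_i\\ \alpha_i&\xi_i^2\end{pmatrix}. \tag{4}$$
Finally, let $T_*=\mathbf 1\mathbf 1^\top+\operatorname{diag}(A_i+q_iV_i)$.

**Lemma B.1 (Calibration).** *There are $\xi$, $\alpha$ and $\beta_*\in\mathbb R$ such that every $\Gamma_i$ is positive definite and:*

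1. *$z_i=y_i-\beta_*$ for all $i$, $\ T_*\xi=\Lambda\xi$, and $\lambda_{\max}(T_*)=\Lambda$.*
2. *For all $i$, we have $\xi_i^2\asymp r_i\asymp\Xi\asymp\max\{\kappa,M\}$, $\ A_i,V_i\le\Lambda$, $\ \sqrt K\lesssim N_i\lesssim M$, and $\|\Gamma_i^{-1}\|\lesssim1/M$.*
3. *For some $i_0$, we have $|z_{i_0}|\asymp A_{i_0}\asymp V_{i_0}\asymp1$ and $N_{i_0}\asymp M$.*

*Proof.* We minimize $F=\sum_iB_i\Delta_i^{-1/2}+U_*/2$ over the pairs $(\xi,\alpha)$ as above with all $\Delta_i>0$. On this domain, $|\alpha_i|<\xi_i\sqrt{r_i}\le\sqrt2\,\xi_i^2+\sqrt\kappa\,\xi_i$. Since $\Lambda\ge n+3D$,
$$U_*\ge(\Lambda-n-2\sqrt2D)\,\Xi-2D\sqrt{n\kappa\Xi}\ \ge\ \tfrac D6\,\Xi-2D\sqrt{n\kappa\Xi}. \tag{5}$$
So on a sublevel set of $F$, the pair $(\xi,\alpha)$ is bounded and each $\Delta_i$ is bounded away from zero. Each $\xi_i$ is then bounded away from zero too. Thus a minimizer exists.

Let $\beta_*$ be the multiplier of the constraint $\mathbf 1^\top\alpha=0$. Stationarity in $\alpha_i$ and in $\xi_i$ reads
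$$z_i=y_i-\beta_*,\qquad (A_i+q_iV_i)\,\xi_i+\mathbf 1^\top\xi=\Lambda\xi_i . \tag{6}$$
The positive matrix $T_*$ therefore has the positive eigenvector $\xi$. Perron–Frobenius gives part 1.

Equation (6) implies $A_i,V_i\le\Lambda$ and $\xi_i\ge\mathbf 1^\top\xi/\Lambda$. Hence $\xi_i^2\asymp\Xi$. By (4),
$$N_i^3\kappa/B_i^2\le A_i\le\Lambda,\qquad N_i^4/B_i^2=A_iV_i-z_i^2\le\Lambda^2 .$$
These inequalities give $N_i\lesssim M$.

Some $i_0$ has $|z_{i_0}|\ge1/(2H)$, because the range of the labels is at least $1/H$. Since $A_{i_0}V_{i_0}\ge z_{i_0}^2$, we get $|z_{i_0}|\asymp A_{i_0}\asymp V_{i_0}\asymp1$. Then $\kappa\le r_{i_0}=\xi_{i_0}^2A_{i_0}/V_{i_0}\lesssim\Xi$, so $r_i\asymp\Xi$ for every $i$.

Next, $\xi_i^2A_i+r_iV_i-2\alpha_iz_i=\operatorname{tr}(\Gamma_iN_i\Gamma_i^{-1})=2N_i$. Summing over $i$ and using (6) gives
$$U_*+\kappa\sum_iV_i=2\sum_iN_i\lesssim M.$$
By (5) and $D\ge 1/(2H)$, this implies $\Xi\lesssim\max\{\kappa,M\}$.

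On the other hand, $A_{i_0}\asymp1$, (4) and (1) give $N_{i_0}^3\,\Xi\asymp M^3\max\{\kappa,M\}$. The upper bounds on $N_{i_0}$ and $\Xi$ are therefore both attained up to constants. Finally,
$$\|\Gamma_i^{-1}\|\le\frac{\operatorname{tr}\Gamma_i}{\Delta_i}\lesssim\frac{\Xi M^2}{K^2\kappa}\lesssim\frac1M,\qquad N_i\gtrsim\frac{K\sqrt\kappa}{\max\{\kappa,M\}}\ge\sqrt K.\qquad\square$$

Fix these $\xi,\alpha,\beta_*$. Note that $|\alpha_i|\lesssim\Xi$, $\ \Xi\delta\lesssim1$ and $|\beta_*|\lesssim1$.

Let $P_1$ be the prior of one neuron, and define
$$\mathsf m=\frac K{p_0}\,e^{-U/2}\,\mathbf 1_{\rm live}\,P_1,\qquad \nu_1=\frac{K\,P_1(\cdot\mid\text{dead})+\mathsf m}{K+|\mathsf m|}\ \propto\ e^{-U/2}P_1 .$$
Here $|\mathsf m|$ is the total mass, which is bounded below. Under $\nu$, the neurons are independent with law $\nu_1$, and $\beta$ is an independent standard Gaussian.

### B.2 Private and Shared Neurons Under the Tilt

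We will use the inequality
$$q_iq_j-Q_{ij}^2\ge\|x_i-x_j\|^2\ge c\qquad(i\ne j). \tag{7}$$
It shows that $(\omega^\top\tilde x_i,\omega^\top\tilde x_j)$ has prior density at most $C$. It also shows that $\zeta^\top\tilde x_j$ has density at most $C$ under $\mu_i$.

For a given $i$, write $\omega=\zeta+t\tilde x_i/q_i$ with $\zeta\perp\tilde x_i$. Let $\mathbb P_i$ be the following law of $(t,v,\zeta)$, with expectation $\mathbb E_i$. The pair $(t,v)$ is $\mathcal N(0,\Gamma_i^{-1})$ conditioned on $t>0$, and $\zeta\sim\mu_i$ is independent of it.

Conditioning an isotropic Gaussian on a cone does not change the law of its norm, so $\|\zeta\|^2/\sigma^2$ is chi-squared with $d$ degrees of freedom. With Lemma B.1, this gives
$$\mathbb E_i\exp\big(c(Mt^2+Mv^2+\|\omega\|^2)\big)\le C. \tag{8}$$

**Lemma B.2 (Private neurons).** *The restriction of $\mathsf m$ to neurons private to $i$ equals $N_i\,\chi_i(t,\zeta)\,\mathbb P_i$, where $0\le\chi_i\le1$ and $\bar\chi_i(t):=\int\chi_i(t,\zeta)\,d\mu_i(\zeta)\ge1-Ct$.*

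*Proof.* Under the prior, $t\sim\mathcal N(0,\sigma^2q_i)$ is independent of $\zeta$. A neuron is private to $i$ exactly when $t>0$ and $\zeta^\top\tilde x_j\le-tQ_{ij}/q_i$ for all $j\neq i$. Since $Q_{ij}\ge0$, this places $\zeta$ in the cone defining $\mu_i$, up to a null set.

The integral of $\exp(-\frac12(t,v)\Gamma_i(t,v)^\top)$ over $t>0$ is $\pi/\sqrt{\Delta_i}$. Collecting the normalizing constants gives the claimed formula, with
$$\chi_i(t,\zeta)=e^{-t^2/(2\sigma^2q_i)}\,\mathbf 1\{\zeta^\top\tilde x_j\le-tQ_{ij}/q_i\ \text{ for all }j\ne i\}.$$
The bound on $\bar\chi_i$ follows from $1-e^{-s}\le\sqrt s$ and the density bound after (7). $\square$

**Lemma B.3 (Shared neurons).** *For a suitable $c$,*
$$\int_{\rm shared}\exp\big(c\,\Xi\,(v^2+\|a\|^2)+c\|\omega\|^2\big)\,d\mathsf m\lesssim\sqrt M.$$

*Proof.* Let $|S|\ge2$ and $r_S=\kappa+\xi^\top Q_S\xi\asymp\Xi$. Because $Q$ and $\xi$ are entrywise nonnegative, $r_S\ge r_i+\min_j\xi_j^2$ for every $i\in S$. Hence $r_i\le(1-c)^2r_S$. Since $a\ge0$ and $|\alpha_i|\le\xi_i\sqrt{r_i}$,
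$$2|v\,\alpha^\top a|\le2(1-c)\sqrt{r_S}\,|v|\,\xi^\top a\le(1-c)\big(r_Sv^2+(\xi^\top a)^2\big).$$
Therefore $\kappa v^2+U\gtrsim\Xi\,(v^2+\|a\|^2)$.

For small $c$, the prior density of $\omega$ times $e^{c\|\omega\|^2}$ is at most twice the density of $\omega'\sim\mathcal N(0,\sigma'^2I)$, for some $\sigma'\in[\sigma,2\sigma]$. Summing over pairs of active examples and using (7), we bound the integral by
$$CK\sqrt\kappa\int e^{-c\Xi v^2}dv\ \sum_{i<j}\mathbb E\,e^{-c\Xi[(\omega'^\top\tilde x_i)^2+(\omega'^\top\tilde x_j)^2]}\ \lesssim\ \frac{K\sqrt\kappa}{\Xi^{3/2}} .$$
By (1), the right side is $\asymp M^{3/2}/\Xi\lesssim\sqrt M$. $\square$

In particular, $|\mathsf m|\le\sum_iN_i+C\sqrt M\lesssim M$.

### B.3 The Comparison Inequality

**Proposition B.4.** *The event $E=\Theta_{\rm fit}\cap\Theta_{\rm flat}$ has positive prior probability, and*
$$\frac{d\Pi}{d\nu}\le e^{C\sqrt M}\exp\big(-\tfrac12\xi^\top(\Lambda I-T)\xi\big)\mathbf 1_E.$$
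*Consequently, $\Pi\le e^{C\sqrt M}\nu$.*

*Proof.* The density $dP/d\nu$ is proportional to $\exp(\frac12\sum_kU(v_k,\omega_k))$. On $E$, the last term of (3) is at most $C\Xi\delta\lesssim1$ in absolute value. By (2), we also have $\xi^\top(\Lambda I-T)\xi\ge-C$ on $E$. It therefore suffices to find an event $E'\subseteq E$ on which $\xi^\top(\Lambda I-T)\xi\le C$, and for which $\nu(E')\ge e^{-C\sqrt M}$.

*Step 1: the event.* Let $n_i=\lceil N_i\rceil$, and let $G_i$ be the sum of $(t,v)^\top(t,v)$ over the neurons private to $i$. Define $E'$ by the following requirements:

- There are no shared neurons, and exactly $n_i$ neurons are private to $i$.
- $|\beta-\beta_*|\le\delta/2$.
- $G_i$ lies in the box $\mathcal B_i$ of symmetric matrices that are entrywise within $\delta/2$ of $N_i\Gamma_i^{-1}-\operatorname{diag}(3n\delta,0)$.

On $E'$, the value $f_\theta(x_i)=(G_i)_{12}+\beta$ is within $\delta$ of $y_i$. The matrix $T-T_*$ is diagonal, with entries in $[-4n\delta,-2n\delta]$. By (2) and Lemma B.1, we get $E'\subseteq E$ and $\xi^\top(\Lambda I-T)\xi\le4n\delta\,\Xi\le C$.

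*Step 2: hitting the box.* Draw $k=n_i$ independent samples from $\mathbb P_i$. The pairs $(t,v)$ can be generated from unconditioned Gaussians by flipping signs, which does not change $G_i$. Thus $W=\Gamma_i^{1/2}G_i\Gamma_i^{1/2}$ has the standard $2\times2$ Wishart density
$$\frac{(\det W)^{(k-3)/2}\,e^{-\operatorname{tr}W/2}}{4\pi\,(k-2)!}.$$
By Stirling's formula and a second-order expansion of $\log\det$, this density is $\gtrsim k^{-3/2}$ when $\|W-kI\|\le\sqrt k$.

On $\mathcal B_i$ we have $\|W-kI\|\le1+C\Xi\delta\le C\le\sqrt k$, since $k\gtrsim\sqrt K$. The map $G_i\mapsto W$ has Jacobian $\Delta_i^{3/2}\ge1$. Therefore $\mathbb P_i^{\otimes k}(G_i\in\mathcal B_i)\gtrsim\delta^3k^{-3/2}$.

*Step 3: the factors $\chi_i$.* Let $C_1$ be the constant in Lemma B.2. Condition on a value of $G_i$ in $\mathcal B_i$. By rotation invariance of the Gaussian sample, $(t_1,\dots,t_k)$ is the coordinatewise absolute value of a uniform point on a sphere of radius at most $\sqrt\Lambda$.

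Hence $\mathbb E\sum_jt_j^4\le3\Lambda^2/k$. With conditional probability at least $1/2$, all $t_j$ are therefore at most $1/(2C_1)$. In that case,
$$\prod_j\bar\chi_i(t_j)\ge e^{-2C_1\sum_jt_j}\ge e^{-2C_1\sqrt{k\Lambda}}.$$
Since $\log(1/\delta)\le K^{1/4}\le\sqrt M$, Steps 2 and 3 give
$$\pi_i:=\mathbb E_i^{\otimes n_i}\Big[\mathbf 1\{G_i\in\mathcal B_i\}\prod_j\chi_i(t_j,\zeta_j)\Big]\ge e^{-C\sqrt M}.$$

*Step 4: the counts.* Let $N=\sum_in_i\lesssim M$, so that $N\le K/2$. By Lemma B.2 and the multinomial formula,
$$\nu(E')=\frac{K!}{(K-N)!\,K^N}\Big(1+\frac{|\mathsf m|}K\Big)^{-K}\Big(\prod_i\frac{N_i^{n_i}\pi_i}{n_i!}\Big)\,P(|\beta-\beta_*|\le\delta/2).$$
The first factor is at least $e^{-2N^2/K}\ge e^{-C\sqrt M}$, because $M\le K^{2/3}$. The second is at least $\exp(-\sum_iN_i-C\sqrt M)$. Stirling's formula gives $e^{-N_i}N_i^{n_i}/n_i!\gtrsim N_i^{-1/2}$. The last factor is at least $\delta e^{-C}$. Together, these bounds yield $\nu(E')\ge e^{-C\sqrt M}$. $\square$

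### B.4 Concentration

We say that a bound holds *with overwhelming probability* (w.o.p.) if, for any prescribed $C_0=H^{O(1)}$, its constants can be chosen so that it fails with $\Pi$-probability at most $e^{-C_0\sqrt M}$. This allows union bounds over $e^{C\sqrt M}$ events.

For a function $h(t,v,\zeta)$, let $\Sigma_i(h)$ be its sum over the neurons private to $i$.

**Lemma B.5.** *For fixed $h$ and $i$, each of the following holds w.o.p.*

1. *$\sum_{k\text{ shared}}\big(1+\Xi v_k^2+\Xi\|a(\omega_k)\|^2+\|\omega_k\|^2\big)\lesssim\sqrt M$.*
2. *If $h\ge0$, then $\Sigma_i(h)\le N_i\,\mathbb E_i(e^h-1)+C\sqrt M$.*
3. *If $\mathbb E_ie^{|h|}\le C$, then $|\Sigma_i(h)-N_i\,\mathbb E_ih|\lesssim M^{3/4}$.*

*Proof.* Let $g$ be a function of one neuron that vanishes on dead neurons, and put $\vartheta=K/(K+|\mathsf m|)$. By independence,
$$\mathbb E_\nu\, e^{\sum_kg}=\Big(1+\frac{\int(e^g-1)\,d\mathsf m}{K+|\mathsf m|}\Big)^K\le\exp\Big(\vartheta\int(e^g-1)\,d\mathsf m\Big).$$
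Markov's inequality and Proposition B.4 show that, w.o.p.,
$$\sum_kg(v_k,\omega_k)\le\vartheta\int(e^g-1)\,d\mathsf m+C\sqrt M. \tag{9}$$
Parts 1 and 2 now follow from Lemmas B.3 and B.2, respectively.

For part 3, take $g=\lambda h$ on neurons private to $i$ and $g=0$ elsewhere, with $\lambda=\pm M^{-1/4}$. Since $e^{\lambda h}-1\le\lambda h+\lambda^2e^{|h|}$, (9) gives
$$|\Sigma_i(h)-\vartheta N_i\,\mathbb E_i[\chi_ih]|\lesssim M^{3/4}.$$
Replacing $\vartheta$ by $1$ costs at most $CM^2/K\le C\sqrt M$. Also $\mathbb E_i(1-\chi_i)\le C\,\mathbb E_it\lesssim M^{-1/2}$. By Cauchy–Schwarz, removing $\chi_i$ costs at most $CM^{3/4}$. $\square$

## C Proof of Theorem 3.1: Shattering Is Typical

*Part 1.* Lemma B.5(1) bounds the number of shared neurons. By Lemma B.5(3) with $h=1$, the number of private neurons is within $CM^{3/4}$ of $\sum_iN_i\asymp M$.

*Part 2.* For $x\in\mathcal X$, convexity gives $\phi(\omega^\top\tilde x)\le\|a(\omega)\|$. By Lemma B.5(1),
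$$\sum_{\rm shared}|v_k|\,\|a(\omega_k)\|\lesssim\sqrt M/\Xi\lesssim M^{-1/2}.$$

*Part 3.* We have $|\mathbb E_i\|\omega\|^2-\sigma^2d|\lesssim1/M$. Apply Lemma B.5(3) to $h=c(\|\omega\|^2-\sigma^2d)$, which (8) permits, and apply Lemma B.5(1) to the shared neurons. Dividing by the number of live neurons gives the first claim.

Taking $h=cMv^2$ shows that $\Sigma_i(v^2)$ is within $CM^{-1/4}$ of $V_i$. The shared neurons contribute at most $CM^{-1/2}$. Hence $\sum_{\rm live}v_k^2\asymp1$.

*Part 4.* The first inequality of Proposition B.4 gives $\xi^\top(\Lambda I-T)\xi\lesssim\sqrt M$ w.o.p. Thus $\lambda_{\max}(T)\ge\Lambda-C\sqrt M/\Xi$, and (2) completes the proof. $\square$

## D Proof of Theorem 3.2: The Shape of the Predictor

### D.1 Inside the Convex Hull

Dead neurons vanish on $\mathcal X$, and Theorem 3.1(2) handles the shared ones.

Write $x=\sum_j\lambda_jx_j$ as a convex combination. Since $\|x-x_i\|\ge r$, we have $1-\lambda_i\ge r/2$. For a neuron private to $i$, put $\rho(\zeta)=\min_{j\ne i}|\zeta^\top\tilde x_j|$. Each $j\ne i$ then satisfies $\omega^\top\tilde x_j\le-(\rho-2t)_+$, so
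$$\omega^\top\tilde x\le t-\tfrac r2(\rho-2t)_+ .$$
The neuron's contribution at every admissible $x$ is therefore at most $|v|\,t\,\mathbf 1\{\rho\le4t/r\}$ in absolute value.

Take $h=cM|v|\,t\,\mathbf 1\{\rho\le4t/r\}$. By the density bound after (7), and by (8),
$$\mathbb E_i(e^h-1)\le\frac Cr\,\mathbb E_i\big[t\,e^{cM|v|t}\big]\lesssim\frac1{r\sqrt M}.$$
Lemma B.5(2) gives $\Sigma_i(h)\lesssim\sqrt M/r$. Divide by $cM$ and sum over $i$. $\square$

### D.2 On the Whole Ball

Here $M\asymp K^{2/3}$. Under $\mathbb P_i$, we have $\mathbb E_i[v\mid t]=z_it/A_i$, and $t$ is the absolute value of a $\mathcal N(0,A_i/N_i)$ variable. Define
$$\gamma_i=N_i\,\mathbb E_iv=(y_i-\beta_*)\sqrt{\frac{2N_i}{\pi A_i}},\qquad \Psi=\sum_i\gamma_i\psi_i .$$
Lemma B.1 gives $|\gamma_i|\le\sqrt{N_iV_i}\lesssim\sqrt M$ and $|\gamma_{i_0}|\asymp\sqrt M$. In particular, $\Psi$ is bounded by $C\sqrt M$ on the ball and is $C\sqrt M$-Lipschitz.

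*Approximation at a fixed point.* Fix $x\in\mathbb B^d$. We treat the four parts of $f_\theta(x)$ separately.

- **Private neurons.** Apply Lemma B.5(3) to $h=c\sqrt M\,v\,\phi(\omega^\top\tilde x)$, using (8). The neurons private to $i$ contribute $N_i\,\mathbb E_i[v\phi(\omega^\top\tilde x)]$, up to an error $CM^{1/4}$. Replacing $\omega$ by $\zeta$ changes this by at most $CN_i\,\mathbb E_i[|v|t]\le C$, and leaves $\gamma_i\psi_i(x)$.
- **Shared neurons.** By Lemma B.5(1) and Cauchy–Schwarz, they contribute at most $C\sqrt{M/\Xi}\le C$.
- **Output bias.** On $E$, we have $\sum_{\rm live}(v_k^2+\|a(\omega_k)\|^2)\le\operatorname{tr}T\le C$. The fit at $x_1$ then forces $|\beta|\le C$.
- **Dead neurons.** Once the set of dead indices is given, $E$ does not depend on their parameters. Under $\Pi$ they are thus independent with law $P_1(\cdot\mid\text{dead})$. A Chernoff bound gives $\sum_{\rm dead}(v_k^2+\|\omega_k\|^2)\le CK$, except with probability $e^{-K}$. Given input weights with $\sum_{\rm dead}\|\omega_k\|^2\le CK$, their output at $x$ is a centered Gaussian of variance at most $CK/\kappa\le C$. It is therefore at most $CM^{1/4}$ w.o.p.

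Thus $|f_\theta(x)-\Psi(x)|\lesssim M^{1/4}$ w.o.p.

*Uniformity.* These bounds and Theorem 3.1(3) show that $f_\theta$ is $CK$-Lipschitz w.o.p. A $K^{-2}$-net of the ball has at most $(3K^2)^d\le e^{C\sqrt M}$ points. A union bound over the net gives
$$\sup_{\mathbb B^d}|f_\theta-\Psi|\lesssim M^{1/4}\asymp K^{1/6}.$$

*The profile is large.* Choose $i$ maximizing $|\gamma_i|$. For $\zeta=(w,b)\sim\mu_i$, we have $b=w^\top x_i$, so $\mathbb E\|w\|\ge\mathbb E\|\zeta\|/\sqrt2\ge c$. Some signed coordinate vector $e$ therefore satisfies $\mathbb E\,\phi(w^\top e)\ge c$.

For $0<s\le1/H$, the point $x=x_i+se$ lies in the ball, and $\psi_i(x)=s\,\mathbb E\,\phi(w^\top e)\ge cs$.

Now let $j\ne i$. Under $\mu_j$ we have $\zeta^\top\tilde x_i<0$, and so
$$\psi_j(x)\le s\,\mathbb E_{\mu_j}\big[\|\zeta\|\,\mathbf 1\{|\zeta^\top\tilde x_i|\le s\|\zeta\|\}\big].$$
The event in the indicator implies that $|\zeta^\top\tilde x_i|\le\sqrt s$ or $\|\zeta\|>s^{-1/2}$. Its probability is therefore at most $C\sqrt s$. Cauchy–Schwarz gives $\psi_j(x)\le Cs^{5/4}$.

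Hence $|\Psi(x)|\ge|\gamma_i|(cs-Cs^{5/4})\gtrsim\sqrt M$ for a suitable $s=H^{-O(1)}$. By the Lipschitz bound, the same estimate holds on $(1-c)x+c\,\mathbb B^d$. This is a subset of the ball of relative volume $c^d$. Since $K\ge C$, the uniform approximation transfers both the upper and the lower bound from $\Psi$ to $f_\theta$. $\square$

## E Proof of Theorem 3.3: The Effect of Conditioning on Stability

### E.1 Geometry of a Uniform Sample

**Lemma E.1.** *Let $d\le n\le e^{d/500}$, and let the inputs be independent and uniform on $\mathbb B^d$. With probability tending to one as $d\to\infty$, they are in convex position and*
$$\min_{i\ne j}\|x_i-x_j\|\ge1,\qquad \max_i\|x_i\|\le1-n^{-3},\qquad \min_{0\le i\le n}p_i\ge n^{-O(1)}.$$

*Proof.* We have $\mathbb P(\|x_i\|<0.9)=0.9^d$ and $\mathbb P(\|x_i\|>1-n^{-3})\le dn^{-3}$. The spherical cap bound gives $\mathbb P(|x_i^\top x_j|>0.1)\le2e^{-d/200}$. A union bound excludes all of these events. Then $\|x_i-x_j\|\ge1$, and the functional $x\mapsto x_i^\top x$ exposes $x_i$ as a vertex.

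The $p_i$ do not depend on $\sigma$, so take $\sigma=1$, and put $L=\sqrt{2\log(2n)}$. With probability at least $1/2$, we have $\max_jw^\top x_j\le L$. Independently, $b>L$ with probability $n^{-O(1)}$. This bounds $p_0$.

For $i\ge1$, let $u\in\tilde x_i^\perp$ be the unit vector in the direction $(x_i,\|x_i\|^2)$. It satisfies $u^\top\tilde x_j\le-1/2$ for all $j\ne i$. Write $\zeta=gu+\zeta'$ with $\zeta'\perp u$. With probability at least $1/2$, we have $\max_j\zeta'^\top\tilde x_j\le\sqrt2L$. Independently, $g>3L$ with probability $n^{-O(1)}$. Together, these two events put $\zeta$ in the required cone. $\square$

### E.2 Parts 1 and 3

Represent $f_0$ by two neurons with $w=\pm su_0$, $b=0$ and $v=\pm1/s$. Make all other neurons strictly dead, and set $\beta=0$. This is a global minimum, and the loss is almost surely twice differentiable there. Writing $\overline{y^2}=\frac1n\sum_iy_i^2$, we get
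$$\lambda_{\max}(\nabla^2\mathcal L)\le\operatorname{tr}T/n\le1+s^2\,\overline{y^2}+2/s^2.$$
For the best $s$, the right side is $1+2(2\overline{y^2})^{1/2}$. Since $\mathbb E\,\overline{y^2}=\|f_0\|_{L^2}^2=1/(d+2)$, this is below $2/\eta$ with probability tending to one. This proves part 1.

The density of $u_0^\top x$ is at most $\sqrt d$, so $|y_1-y_2|\ge1/n$ with probability tending to one. Also $D\le1$. For large $d$, Lemma E.1 therefore verifies the hypotheses of Theorem 3.2(2) with $H=n^{O(1)}$, and $M=K^{2/3}$. Since $|f_0|\le1$, that theorem gives $|f_\theta-f_0|\ge n^{-O(1)}K^{1/3}$ on a set of relative volume $n^{-O(d)}$. This proves part 3.

Choose $d_0$ so that the exceptional events in this subsection have total probability at most $\varepsilon/2$.

### E.3 Part 2

*The limiting Gaussian process.* Consider the feature map $\Phi(x)=(1,\sqrt2\,\phi(\omega^\top\tilde x))$, with values in $\mathbb R\oplus L^2(\mathcal N(0,\sigma^2I))$. Its kernel is $\mathsf k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, and $\|\Phi(x)\|^2\le2$ for $d\ge4$. Gaussian integration by parts gives
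$$f_0(x)=\langle g_0,\Phi(x)\rangle,\qquad g_0=(0,\sqrt2\,u_0^\top w/\sigma^2),\qquad\|g_0\|^2=d.$$

Let $\mathsf C=\mathbb E_x\,\Phi(x)\otimes\Phi(x)$, and let $\hat{\mathsf C}$ be its empirical version. Let $P_\perp$ project onto the orthogonal complement of the vectors $\Phi(x_i)$, and set
$$\mathsf C_\perp=P_\perp\mathsf CP_\perp=P_\perp(\mathsf C-\hat{\mathsf C})P_\perp .$$
Condition the Gaussian process with kernel $\mathsf k$ on $f(x_i)=y_i$ for all $i$. Its bias at $x$ is $-\langle P_\perp g_0,\Phi(x)\rangle$, and its variance is $\|P_\perp\Phi(x)\|^2$. For every integer $J$, its expected squared $L^2$ error therefore satisfies
$$\mathcal E=\langle g_0,\mathsf C_\perp g_0\rangle+\operatorname{tr}\mathsf C_\perp\le(d+\sqrt J)\,\|\mathsf C-\hat{\mathsf C}\|_{\rm HS}+\sum_{j>J}\lambda_j(\mathsf C).$$
Here we applied Cauchy–Schwarz to the top $J$ eigenvalues of $\mathsf C_\perp$, and used $\lambda_j(\mathsf C_\perp)\le\lambda_j(\mathsf C)$ for the others. Independence of the inputs gives $\mathbb E\|\mathsf C-\hat{\mathsf C}\|_{\rm HS}\le2/\sqrt n$.

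Given $\tau>0$, choose a polynomial $p$ with $\mathbb E(\phi(Z)-p(Z))^2\le\tau$ for $Z\sim\mathcal N(0,2)$. As $x$ varies, the features $(1,\sqrt2\,\sigma p(\omega^\top\tilde x/\sigma))$ span a space of dimension at most $J=(d+1)^{\deg p}$. The variable $\omega^\top\tilde x/\sigma$ is centered Gaussian with variance in $[1,2]$, so its density is at most $\sqrt2$ times that of $Z$. It follows that
$$\sum_{j>J}\lambda_j(\mathsf C)\le2\sqrt2\,\sigma^2\tau\le6\tau/d.$$
Consequently,
$$\frac{\mathbb E\,\mathcal E}{\|f_0\|_{L^2}^2}\le(d+2)\Big(\frac{2(d+\sqrt J)}{\sqrt n}+\frac{6\tau}d\Big).$$
Choose $\tau$ and then $\ell$, both depending only on $\varepsilon$, so that the right side is at most $\varepsilon^3/2$ whenever $n\ge d^\ell$. By Markov's inequality, $\mathcal E\le\varepsilon^2\|f_0\|^2_{L^2}$ with probability at least $1-\varepsilon/2$.

*Finite width.* Fix inputs for which this bound and the events of Section E.2 hold. In the rest of the proof, constants may depend on these inputs.

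Given the hidden layer $\Omega=(\omega_k)_k$, the network is a Gaussian process with kernel
$$\mathsf k_\Omega(x,x')=1+\frac2K\sum_k\phi(\omega_k^\top\tilde x)\,\phi(\omega_k^\top\tilde x').$$
Let $\mathbf k$ and $\mathbf k_\Omega$ be the Gram matrices of the two kernels on the inputs. The matrix $\mathbf k$ is positive definite, because each example has private neurons with positive prior probability.

By Bernstein's inequality, the event $\mathcal G=\{\mathbf k/2\preceq\mathbf k_\Omega\preceq2\mathbf k\}$ fails with probability exponentially small in $K$. On $\mathcal G$, the probability $P(\Theta_{\rm fit}\mid\Omega)$ lies between two constant multiples of $\delta^n$. Since $\delta\ge e^{-K^{1/4}}$, it follows that $P(\mathcal G^c\mid\Theta_{\rm fit})\to0$. It also follows that, on $\mathcal G$, the conditional law of $\Omega$ has bounded density with respect to its prior.

The uniform law of large numbers gives $\sup|\mathsf k_\Omega-\mathsf k|\to0$ in prior probability. The same convergence therefore holds under $P(\cdot\mid\Theta_{\rm fit})$.

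Given $\Omega$ and the fitted values $y'=(f_\theta(x_i))_i$, the Gaussian conditioning formulas express the expected squared error as a function of $(\mathsf k_\Omega,y')$. This function is continuous at $(\mathsf k,y)$, where it equals $\mathcal E$. Since $\|y'-y\|_\infty\le\delta\to0$, the conditional Markov inequality yields
$$\limsup_{K\to\infty}P(\mathcal R>\varepsilon\mid\Theta_{\rm fit})\le\frac{\mathcal E}{\varepsilon\|f_0\|^2_{L^2}}\le\varepsilon.\qquad\square$$
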